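\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf The Oracle Efficiency of Online Variable Selection with Small Summaries for Generalized Linear Models with Streaming Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online variable selection method sees one batch of data at a time and passes a summary on to the next batch. This paper establishes the oracle property in generalized linear models when the summary is far smaller than the dimension, down to the number of active variables times a logarithmic factor. The batch sizes are arbitrary, and the covariates may be correlated with unknown covariance. The sufficient condition is stated through an effective sample size, and it is necessary for every procedure, up to logarithmic factors. In the polynomial regime the best asymptotic efficiency relative to the oracle is determined exactly. It equals $1-\delta$, where $\delta$ is an explicit fraction of the stream that depends on the storage and the batch sizes. In particular, reordering the batches can change the best efficiency even though the observations are independent and identically distributed.
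\end{abstract}

\noindent{\it Keywords:} Streaming data; Storage constraint; Oracle property; Asymptotic efficiency.

\section{Introduction}

Streaming data reach the analyst in batches, and each batch is discarded once it has been processed. Whatever is to be learned from the old observations must therefore pass through a summary. How small this summary can be, with no loss of statistical efficiency, is a basic question for online inference.

Let $D_1,\ldots,D_b$ be batches of sizes $n_1,\ldots,n_b$, with $N_b=n_1+\cdots+n_b$. They consist of independent copies of a response $y$ and a covariate $x\in\mathbb R^p$. For small $p$, efficient online estimation is well understood. Polyak and Juditsky (1992) obtained it by averaging stochastic gradient iterates. Schifano et al.\ (2016) and Luo and Song (2020) worked with accumulated information matrices.

For variable selection in generalized linear models (GLMs), Ma, Lin and Gai (2021) proposed an online penalized likelihood. Their main theorem states the oracle property of Fan and Li (2001), for fixed $p$ and a stored $p\times p$ matrix. Luo et al.\ (2023) treated growing $p$, with error bounds that deteriorate with $b$, and Gao et al.\ (2026) removed this deterioration. Ham, Yu and Jacobson (2026) proved strong oracle properties and oracle limit laws in high dimensions. These three methods also store a $p\times p$ matrix. Gradient methods reduce the storage to the order of $p$; see Steinhardt, Wager and Liang (2014), Han et al.\ (2024) and Shen, Zhang and Zhou (2026).

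Less is known when the storage is below $p$. Steinhardt and Duchi (2015) gave upper and lower bounds on the estimation error in sparse linear regression when observations arrive one at a time. Related lower bounds are due to Shamir (2014) and Braverman et al.\ (2016). In the distributed normal means model, Amiraz, Krauthgamer and Nadler (2022) recovered the support from the few largest coordinates of each machine, and left the optimality of their method open. Fonseca and Nadler (2023) carried this voting approach to linear regression. To our knowledge, none of this literature determines the efficiency attainable with a given storage.

In this paper, we extend the theorem of Ma, Lin and Gai (2021) to summaries of $M\ll p$ bits and show how far such an extension can go. For equal batches of size $n$ and standardized signal strength $\gamma$, the boundary for the oracle property is, to first order in the polynomial regime,
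\begin{equation}\label{boundary}
\gamma\sqrt n+\sqrt{2\log b}=\sqrt{2\log(p/M)}.
\end{equation}
Above it, an explicit algorithm has the oracle property. Below it, no procedure selects consistently. For unequal batches there is a third possibility: selection is consistent, but the smallest asymptotic variance is the oracle variance divided by $1-\delta$, with $0<\delta<1$. We identify $\delta$ and attain this variance.

Section 2 gives the setting and the theorems, and Section 3 describes the algorithm. Section 4 works out two examples and Section 5 concludes. All proofs are in the Supplementary Material at the end.

\section{Methodologies and Main Results}

\subsection{Setup}

The observations $(x_i,y_i)$ are i.i.d.\ and numbered in order of arrival. Observation $i$ belongs to batch $t(i)$, and the batch sizes are nonrandom. Given $x$, the response has density
\[
f(y;x^T\beta_0)=\exp\left\{\frac{y\,x^T\beta_0-\psi(x^T\beta_0)}{\phi_0}+c(y,\phi_0)\right\},
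\]
where $\psi$ is known. Let $S=\{j:\beta_{0j}\ne0\}$ and $s=|S|\ge1$. Write $\cI=E\{\psi''(x^T\beta_0)xx^T\}/\phi_0$ for the Fisher information and $\cI_1$ for its $S\times S$ block. The standardized signal strength is
\[
\gamma_0=\frac{\lambda_{\min}(\cI)}{(\max_j\cI_{jj})^{1/2}}\,\min_{j\in S}|\beta_{0j}|.
\]

An \emph{$M$-bit procedure} keeps a summary $W_t=F_t(W_{t-1},D_t,U)\in\{0,1\}^M$, where $W_0$ is constant and $U$ is a random seed independent of the data. Its outputs $\hat S_b$ and $\hat\beta_b$ are functions of $(W_{b-1},D_b,U)$. The maps are arbitrary measurable functions and may depend on all the batch sizes. As usual in renewable estimation, the current batch is freely accessible and only the summary is counted.

\subsection{Effective Sample Size}

For $1\le m\le p$ and $\gamma>0$, put $\tau=\sqrt{2\log(p/m)}$ and define
\begin{equation}\label{eff}
\omega_{m,\gamma}(n)=\exp\left\{-\tfrac12(\tau-\gamma\sqrt n)_+^2\right\},\qquad
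\cN_{m,\gamma}(T)=\sum_{i\le T}\omega_{m,\gamma}(n_{t(i)}).
\end{equation}
We call $\cN_{m,\gamma}(T)$ the effective sample size at time $T$. The weight $\omega_{m,\gamma}(n)$ is roughly the chance that an active variable ranks among the $m$ best in a batch of size $n$. The same exponent appears in the number of machines used by Amiraz, Krauthgamer and Nadler (2022, Theorem 1.B).

The weight increases from $m/p$ for small batches to $1$ for large ones. Since the derivative of $(\tau-\mu)_+^2$ in $\tau$ is at most that of $\tau^2$ when $\mu\ge0$,
\begin{equation}\label{mM}
\cN_{m,\gamma}\le\cN_{M,\gamma}\le(M/m)\,\cN_{m,\gamma}\qquad(m\le M\le p).
\end{equation}

Our method, Algorithm 1 of Section 3, takes an integer storage parameter $m\le p$ and a step size $\eta$. It maintains a selected set, without using $s$ or $\gamma_0$. It also fits the selected model on successive stretches of the stream. The estimator $\hat\beta_b$ averages the fits begun after a time $T$. This time may be chosen when the estimate is requested, and its default is $N_b/\log N_b$.

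\subsection{Theoretical Properties}

Fix $K\ge2$ and $0<\eta\le K^{-3}$. The letters $c,C,C_0$ denote positive constants that depend only on $K,\psi,\phi_0$ and $\eta$. For $0<\gamma\le1$ let $\Lambda=\log(3p/\gamma)$. We use three conditions.

\begin{condition}\label{c1}
On $\mathbb R$, $0<\psi''\le K$ and $\psi''$ is $K$-Lipschitz.
\end{condition}

\begin{condition}\label{c2}
We have $\|\beta_0\|\le K$. Every unit vector $v$ satisfies $E(v^Tx)^2\ge1/K$ and $E\exp\{(v^Tx)^2/K^2\}\le2$.
\end{condition}

\begin{condition}\label{c3}
We have $s\le m$ and $\gamma\le\min\{\gamma_0,\,1/s,\,\Lambda^{-3}\}$.
\end{condition}

\begin{remark}
Conditions \ref{c1} and \ref{c2} are of the kind used by Gao et al.\ (2026). They cover linear and logistic regression, but not Poisson regression. Their tail requirements are stronger than those needed for fixed $p$. No irrepresentable condition is imposed. In Condition \ref{c3}, $\gamma$ is a lower bound on the signal, and it can always be decreased to meet the last two inequalities.
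\end{remark}

The first result holds simultaneously over an unending stream.

\begin{theorem}[Storage and Selection Consistency]\label{t1}
Up to batch $b$, Algorithm 1 stores at most $Cm\log^8(3pN_b)$ bits. Under Conditions \ref{c1}--\ref{c3}, with probability at least $1-C\gamma/p$, its selected set equals $S$ at every time $T$ such that $\gamma^2\cN_{m,\gamma}(T)\ge C\Lambda^{16}$.
\end{theorem}

In the asymptotic statements, everything except $K,\psi,\phi_0$ and $\eta$ may vary along the sequence of problems.

\begin{theorem}[Sparsity and Oracle Property]\label{t2}
Assume Conditions \ref{c1}--\ref{c3}, $N_b\to\infty$ and $\gamma/p\to0$. Let $T$ be nonrandom, with $T\ge N_b/\log N_b$, $T/N_b\to\delta<1$ and
\begin{equation}\label{suff}
\gamma^2\cN_{m,\gamma}(T)\ge\log^{21}(pN_b).
\end{equation}
Then Algorithm 1 has the following properties.

(a) Sparsity: $P(\hat S_b=S,\ \hat\beta_{b,S^c}=0)\to1$.

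(b) Estimation consistency: $\|\hat\beta_b-\beta_0\|=O_P(\sqrt{s/N_b})$.

(c) Asymptotic normality: for nonrandom unit vectors $v\in\mathbb R^S$,
\[
\frac{\sqrt{N_b}\;v^T(\hat\beta_{b,S}-\beta_{0,S})}{(v^T\cI_1^{-1}v)^{1/2}}\to N\left(0,\frac1{1-\delta}\right)\quad\text{in distribution}.
\]
In particular, the oracle property holds if \eqref{suff} is met at the default $T$.
\end{theorem}

For a fixed distribution with fixed $p$, take $\gamma=N_b^{-1/4}$. All weights are at least $1/p$, so \eqref{suff} eventually holds at the default $T$. Thus Algorithm 1 satisfies the conclusion of Theorem 2 of Ma, Lin and Gai (2021), for every choice of batch sizes. The general statement lets $s$ diverge and $p$ grow exponentially in a power of $N_b$. With $m=s$, the summary is only a logarithmic factor larger than the answer.

We next show that the effective sample size limits every procedure. Let $\mathcal P(\gamma)$ be the class of distributions that satisfy Condition \ref{c2} with $s=1$ and $\gamma_0\ge\gamma$.

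\begin{theorem}[Lower Bounds]\label{t3}
Assume Condition \ref{c1}, $\Lambda\ge C_0$, $\gamma\le\Lambda^{-3}$ and $\log_2(p+1)\le M\le p$. Every $M$-bit procedure obeys the following bounds.

(a) Selection: $\displaystyle\inf_{P\in\mathcal P(\gamma)}P(\hat S_b=S)\le\frac1p+C\Lambda\gamma\sqrt{\cN_{M,\gamma}(N_b)}$.

(b) Efficiency: suppose that $\Lambda\to\infty$ and $\gamma^2N_b\ge\Lambda^2$, and that some $b'<b$ satisfies
\[
N_{b'}/N_b\to\delta,\qquad \Lambda^2\gamma^2\cN_{M,\gamma}(N_{b'})\to0.
\]
If $\sqrt{N_b\cI_1}\,(\hat\beta_{b,S}-\beta_{0,S})\to N(0,\sigma^2)$ along every sequence in $\mathcal P(\gamma)$, then $(1-\delta)\sigma^2\ge1$.
\end{theorem}

By \eqref{mM}, the thresholds in Theorems \ref{t2} and \ref{t3} differ only by logarithmic factors. These factors have no effect in the following polynomial regime. Let $p\to\infty$ and $p^{-O(1)}\le\gamma\le\Lambda^{-3}$, and suppose that
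\begin{equation}\label{regime}
M=p^{\alpha+o(1)},\qquad \gamma^2N_b=p^{\kappa+o(1)},\qquad
\max_{i\le N_b}\left|\frac{\gamma^2n_{t(i)}}{2\log p}-r(i/N_b)\right|\to0.
\end{equation}
Here $0<\alpha<1$ and $\kappa>0$, and the continuous function $r:[0,1]\to[0,\infty)$ describes the batch sizes. Put
\[
F(u)=\sqrt{r(u)}+\sqrt\kappa-\sqrt{1-\alpha}.
\]

\begin{theorem}[Exact Oracle Efficiency]\label{t4}
Assume Condition \ref{c1} and the regime \eqref{regime}.

(a) If $F<0$ on $[0,1]$, then $\inf_{P\in\mathcal P(\gamma)}P(\hat S_b=S)\to0$ for every $M$-bit procedure.

(b) Suppose that $F$ is somewhere positive. Let $\delta=\inf\{u:F(u)>0\}$, and suppose that $F<0$ on $[0,\delta)$. Take $m=\lfloor M/\{C\log^8(3pN_b)\}\rfloor$, and let $T$ be the first time from $N_b/\log N_b$ on that satisfies \eqref{suff}. Then Algorithm 1 is an $M$-bit procedure, and under Conditions \ref{c2} and \ref{c3} it satisfies the conclusions of Theorem \ref{t2} with this $\delta$. No $M$-bit procedure satisfies conclusion (c), along all such sequences of distributions, with a variance below $1/(1-\delta)$.
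\end{theorem}

In case (b), the oracle property is therefore attainable if and only if $\delta=0$. In general, the best procedure performs like an oracle that has lost the first $\delta N_b$ observations.

\section{Online Updating Shortlist Algorithm}

The algorithm combines three known devices: iterate averaging (Polyak and Juditsky, 1992), forward selection with refitting (Shalev-Shwartz, Srebro and Zhang, 2010), and lists of the largest local statistics (Amiraz, Krauthgamer and Nadler, 2022). We check each list on fresh observations, so votes need not be stored.

\subsection{Online Updating Fit}

Let $\xi_i(\beta)=x_i\{y_i-\psi'(x_i^T\beta)\}$, with coordinates $\xi_{ij}(\beta)$. The \emph{rounded mean} of $a$ numbers is their average after each has been moved to the nearest point of $\{u/a:u\in\mathbb Z,\ |u|\le a^2\}$. It can be accumulated across batches in $O(\log 2a)$ bits.

For $A\subset\{1,\ldots,p\}$ and integers $a,\ell\ge1$, the routine $\Fit(A,a,\ell)$ starts from $\beta^{(0)}=0$. For $q=0,\ldots,\ell^2+\ell^3-1$, it reads the next $a$ observations and sets
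\[
\beta^{(q+1)}_j=\beta^{(q)}_j+\eta\times\{\text{rounded mean of the }\xi_{ij}(\beta^{(q)})\},\qquad j\in A.
\]
Coordinates outside $A$ stay at zero. The routine returns the average of $\beta^{(q)}$ over $\ell^2\le q<\ell^2+\ell^3$.

\subsection{Tuning and Shortlists}

Selection runs in stages $k=1,2,\ldots$, with a slowly decreasing trial signal strength. Set $\gamma_1=1$ and
\[
\ell_k=\lceil\log(3p/\gamma_k)\rceil,\quad \gamma_{k+1}=\gamma_ke^{-1/\ell_k^4},\quad
w_k=\lceil\ell_k^8/\gamma_k^2\rceil,\quad d_k=\min\{m,\lceil1/\gamma_k\rceil\}.
\]

Given a fit $\tilde\beta$, the \emph{search} of stage $k$ cuts the incoming observations into windows. A window ends at the first batch end that gives it between $w_k$ and $2w_k$ observations. If there is no such batch end, it ends after $2w_k$ observations. A \emph{piece} is the intersection of a window with a batch.

On each piece, let $Q_j$ be the absolute Student statistic of the $\xi_{ij}(\tilde\beta)$, with $0/0=0$. The \emph{shortlist} of a window consists of $m$ indices drawn uniformly without replacement, together with the $\min(p,m\ell_k^3)$ indices with the largest $Q_j$ on the first longest piece. If this piece has size $n$, the window has weight $\omega_{m,\gamma_k}(n)$, rounded up to a multiple of $1/p$. Only the list from the longest piece so far has to be kept.

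Each shortlisted $j$ receives a \emph{record}, namely the absolute rounded mean of $\xi_{ij}(\tilde\beta)$ over the first $w_k$ observations of the next window. We keep the set $B_k$ of the $d_k$ distinct indices with the largest records so far, counting the best record of each index. Shortlisting stops when the weights add up to at least $\ell_k^2$. One further window supplies the last records and ends the search. The positions of all stages, windows and pieces are nonrandom.

\subsection{Summary of Algorithm}

\noindent\textbf{Algorithm 1.} Start with $A_1=\hat S=\emptyset$, and run steps 1 and 2 side by side on the same stream.
\begin{enumerate}
\item \emph{Selection.} For $k=1,2,\ldots$:
\begin{enumerate}
\item compute $\tilde\beta=\Fit(A_k,w_k,\ell_k)$;
\item set $\hat S=\{j:|\tilde\beta_j|>\gamma_k/\ell_k\}$;
\item run the search at $\tilde\beta$ and set $A_{k+1}=A_k\cup B_k$.
\end{enumerate}
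\item \emph{Estimation.} For $\ell=1,2,\ldots$, call $\Fit(\hat S,a_\ell,\ell)$ with $a_\ell=\lceil e^{\sqrt\ell}\rceil$ and the set $\hat S$ in force when the call begins. Store the output.
\item \emph{Output.} After batch $b$, report the current $\hat S$ as $\hat S_b$. Let $\hat\beta_b$ be the average, with weights $a_\ell\ell^3$, of the outputs of the completed calls in step 2 that began after time $T$. If there are none, let $\hat\beta_b=0$.
\end{enumerate}

\section{Examples}

\subsection{Example 1 (Gaussian linear model)}

Let the noise have unit variance and let $\Sigma=E(xx^T)$ have unit diagonal. Then $\gamma_0=\lambda_{\min}(\Sigma)\min_{j\in S}|\beta_{0j}|$.

If all batches satisfy $\gamma^2n_t\le1/\log p$, every weight is of order $m/p$. The oracle property then needs $p/(M\gamma^2)$ observations, up to logarithmic factors. This is the order of the lower bound of Steinhardt and Duchi (2015) for single observations.

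If all batches have size $n$ with $\gamma^2n\sim2r\log p$ for a constant $r>0$, then $b=p^{\kappa+o(1)}$ and Theorem \ref{t4} gives the boundary \eqref{boundary}.

\subsection{Example 2 (Logistic model)}

Let $n_t=t$, $b=\lceil p^{1/16}\rceil$, $\gamma^2=(\log p)/(4b)$ and $M=\lceil p^{3/4}\rceil$. Then $\alpha=3/4$, $\kappa=1/16$ and $r(u)=\sqrt u/8$, so $\delta=1/4$. Selection is consistent, and the best efficiency is exactly $3/4$. If the same batches arrive in reverse order, then $r(u)=\sqrt{1-u}/8$ and $F(0)>0$, so the full oracle property holds.

The freedom in the batch sizes matters even for fixed $p$. Take $p=1$, $x\equiv1$ and $n_t=1$, and use the objective of Ma, Lin and Gai (2021) with the SCAD penalty $p_\lambda$ and $\lambda=5b^{-1/4}$. If the earlier estimates are zero and $b\ge2$, its derivative at $\beta>0$ is at most $1-(b-1)\beta/4-b\,p'_\lambda(\beta)$. This is negative both for $\beta\le\lambda$ and for $\beta>\lambda$, and the case $\beta<0$ is symmetric. A variable dropped at the first batch therefore never returns. That objective needs the large batches assumed in its derivation, whereas Algorithm 1 does not.

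\section{Conclusion}

We have shown that the oracle property in streaming GLMs is governed by the effective sample size \eqref{eff}. This quantity determines, up to logarithmic factors, when selection becomes possible. In the polynomial regime it gives the best efficiency exactly.

Several questions remain. The powers of the logarithms have not been optimized, and methods that store a $p\times p$ matrix need smaller ones. Our optimality is over the class of designs, so for a particular correlated design $\gamma_0$ may understate the usable signal. Signals above $\min(1/s,\Lambda^{-3})$ are covered by the upper bounds, but we do not claim sharpness for them.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Preliminaries}

Define
\[
R(\beta)=E\{\psi(x^T\beta)-\psi(x^T\beta_0)-y\,x^T(\beta-\beta_0)\}.
\]
Let $g=-\nabla R=E\xi_1$, $H=\nabla^2R$ and $\sigma_j^2(\beta)=\mathrm{Var}\,\xi_{1j}(\beta)$. Then $R(\beta_0)=0$, $g(\beta_0)=0$, $H(\beta_0)=\phi_0\cI$, and $H\le K^3\Id$ everywhere. On any ball of constant radius about the origin,
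\begin{equation}\label{basic}
H(\beta)\ge c\,\Id,\quad \|H(\beta)-H(\beta')\|\le C\|\beta-\beta'\|,\quad
c\le\sigma_j^2(\beta)\le\phi_0H_{jj}(\beta_0)+C\|\beta-\beta_0\|^2.
\end{equation}
For the first bound, Cauchy--Schwarz gives $E[(v^Tx)^21\{|x^T\beta|\le C\}]\ge1/(2K)$ for large $C$, and $\psi''$ is bounded below on $[-C,C]$. The second follows from H\"older's inequality, and the third from conditioning on $x$.

Since $\psi''\le K$, the residual $y-\psi'(x^T\beta_0)$ is sub-Gaussian. Hence, on such a ball and for unit $v$, the variables $v^T\xi_1(\beta)$ and $v^T\{\xi_1(\beta)-\xi_1(\beta')\}$ have sub-exponential norms at most $C$ and $C\|\beta-\beta'\|$.

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). With probability at least $1-2e^{-u}$, the mean of $a$ i.i.d.\ centered variables of sub-exponential norm at most $1$ has absolute value at most $C(\sqrt{u/a}+u/a)$. For variables of variance at most $1$ that are bounded by $z$, the bound is $C(\sqrt{u/a}+zu/a)$.

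By convexity and \eqref{basic}, $R(\beta)\ge c\min(\|\beta-\beta_0\|^2,\|\beta-\beta_0\|)$. So $R$ has a unique minimizer $\beta^A$ among the vectors supported on $A$. As $R(\beta^A)\le R(0)\le C$,
\begin{equation}\label{proj}
\|\beta^A\|\le C,\qquad g_A(\beta^A)=0,\qquad c\|\beta^A-\beta_0\|^2\le R(\beta^A)\le C\|\beta^A-\beta_0\|^2.
\end{equation}

Finally, if $\ell\ge\max(1,\log p)$, $\mu,\mu'\ge0$ and $\mu\ge(1-C/\ell)\mu'$, then
\begin{equation}\label{stable}
\exp\{-(\tau-\mu)_+^2/2\}\ge c\exp\{-(\tau-\mu')_+^2/2\}.
\end{equation}
Indeed, $(\tau-\mu)_+\le(\tau-\mu')_++C\tau/\ell$ and $\tau^2\le2\ell$.

\section{Three Lemmas on the Algorithm}

\begin{lemma}\label{lfit}
Let $A$ be nonrandom with $d=|A|\ge1$. Let $\ell\ge C_0$ and $d\ell^2\le a\le e^{3\ell}$. Let $\mathcal V$ be a nonrandom set of at most $e^\ell$ vectors in the unit ball of $\mathbb R^A$. Put $\bar e=\Fit(A,a,\ell)-\beta^A$ and $J=H_{AA}(\beta^A)$. Let $\bar\zeta$ be the mean of $\xi_{i,A}(\beta^A)$ over the last $a\ell^3$ observations of the call. With probability at least $1-e^{-2\ell}$, for all $v\in\mathcal V$,
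\[
\|\bar e\|^2\le\frac{Cd\ell}a,\qquad
|v^T\bar e|\le C\Big(\sqrt{\frac\ell a}+\frac{d\ell}a\Big),\qquad
|v^T(\bar e-J^{-1}\bar\zeta)|\le C\Big(\frac1{\ell^3}\sqrt{\frac\ell a}+\frac{d\ell}a\Big).
\]
\end{lemma}

\begin{proof}
Work in $\mathbb R^A$. Put $e_q=\beta^{(q)}-\beta^A$ and $\epsilon=\sqrt{d\ell/a}\le\ell^{-1/2}$. The unrounded mean at step $q$ is $g_A(\beta^{(q)})+\zeta_q+\zeta'_q$. Here $\zeta_q$ is the block mean of $\xi_{i,A}(\beta^A)$, and $\zeta'_q$ is the conditionally centered block mean of $\xi_{i,A}(\beta^{(q)})-\xi_{i,A}(\beta^A)$.

Suppose that $\|e_q\|\le\|e_0\|+1$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere, of size at most $5^d$. With conditional probability at least $1-e^{-5\ell}$,
\[
\|\zeta_q\|\le C\epsilon,\qquad\|\zeta_q'\|\le C\epsilon\|e_q\|.
\]
Some summand exceeds $a$ in absolute value with probability at most $2ad\,e^{-ca}\le e^{-5\ell}$. If none does, the rounding error has norm at most $\sqrt d/a\le\epsilon^2$.

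By \eqref{basic} and $\eta\le K^{-3}$, the noiseless step contracts $e_q$ by a constant factor $\rho<1$. Hence $\|e_{q+1}\|\le\rho\|e_q\|+C\epsilon$. By induction, outside an event of probability $4\ell^3e^{-5\ell}$, all iterates stay in the ball and $\|e_q\|\le C(\rho^q+\epsilon)$. For $q\ge\ell^2$ we have $q\rho^{q-1}\le e^{-3\ell}\le\epsilon^2$. The first claim follows.

With $\Gamma=\Id-\eta J$, we have $\|\Gamma\|\le\rho$, and Taylor's formula gives
\begin{equation}\label{rec}
e_{q+1}=\Gamma e_q+\eta\zeta_q+\eta\delta_q,\qquad\|\delta_q\|\le C(\rho^q+\epsilon^2).
\end{equation}
By Bernstein's inequality, outside an event of probability $e^{-3\ell}$,
\[
|v^T\Gamma^u\zeta_q|\le C\rho^u\sqrt{\ell/a}
\]
for all $v\in\mathcal V\cup J^{-1}\mathcal V$ and all $u,q<\ell^2+\ell^3$. Unrolling \eqref{rec} gives $|v^Te_q|\le C(\sqrt{\ell/a}+\epsilon^2)$ for these $v$ and all $q\ge\ell^2$. This proves the second claim.

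For the third, write \eqref{rec} as
\[
e_q-J^{-1}\zeta_q=J^{-1}\{(e_q-e_{q+1})/\eta+\delta_q\}
\]
and average over $\ell^2\le q<\ell^2+\ell^3$. The differences telescope, and the two remaining terms are covered by the preceding bound.
\end{proof}

\begin{lemma}\label{llist}
Fix $\beta$ with $\|\beta\|\le C$, and evaluate $\xi_i$, $g$ and $\sigma_j$ at $\beta$. Let $\ell\ge\max(C_0,\log3p)$, and compute $Q_1,\ldots,Q_p$ from $n$ observations, where $\ell^5\le n\le e^{3\ell}$. Suppose that at most $m\ell^3/4$ indices $j'$ satisfy $|g_{j'}|>|g_j|/\ell$. With $\mu=\sqrt n|g_j|/\sigma_j$,
\[
P\big(\#\{j':Q_{j'}\ge Q_j\}<m\ell^3\big)\ge c\,\ell^{-1/2}\exp\{-(\tau-\mu)_+^2/2\}.
\]
\end{lemma}

\begin{proof}
We may assume $g_j\ge0$. For each $j'$, put $Z_{j'}=n^{-1/2}\sum_i(\xi_{ij'}-g_{j'})/\sigma_{j'}$ and $\mu_{j'}=\sqrt n\,g_{j'}/\sigma_{j'}$. Then $Q_{j'}=|Z_{j'}+\mu_{j'}|\sigma_{j'}/\hat\sigma_{j'}$, where $\hat\sigma_{j'}$ is the sample standard deviation.

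Call $j'$ \emph{ordinary} if $|g_{j'}|\le g_j/\ell$ and $|E Z_jZ_{j'}|\le1/\ell$. The covariance matrix of $\xi_1$ has bounded norm, so $\sum_{j'}(EZ_jZ_{j'})^2\le C$. Hence at most $m\ell^3/4+C\ell^2\le m\ell^3/2$ indices are not ordinary. Ordinary indices have $|\mu_{j'}|\le C\mu/\ell$.

For $|z|,|u|\le8\sqrt\ell$, Taylor expansion of the cumulant function gives
\begin{equation}\label{cgf}
\log Ee^{zZ_j+uZ_{j'}}=\tfrac12\mathrm{Var}(zZ_j+uZ_{j'})+O(\ell^{3/2}/\sqrt n).
\end{equation}

Let $\mathcal E$ be the event that $|Z_{j'}|\le3\sqrt\ell$ and $|\hat\sigma_{j'}/\sigma_{j'}-1|\le1/\ell$ for all $j'$. We claim that $P(\mathcal E^c)\le e^{-3\ell}$. The bound on $Z_{j'}$ follows from \eqref{cgf}, Chernoff's inequality and $p\le e^\ell$. Next, except with probability $e^{-4\ell}$, all $np$ standardized summands are at most $C\ell$ in absolute value. Truncation at this level changes their second moments by at most $e^{-\ell}$. Bernstein's inequality for the truncated squares gives a uniform error $C(\sqrt{\ell/n}+\ell^3/n)\le C/\ell^2$, again except with probability $e^{-4\ell}$. Centering at the sample mean contributes $O(\ell/n)$. This proves the claim.

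Suppose first that $\mu\ge8\sqrt\ell$. On $\mathcal E$ we have $Q_j\ge(5/8-C/\ell)\mu$, while every ordinary $j'$ has $Q_{j'}\le(3/8+C/\ell)\mu$. The lemma follows.

Now let $\mu<8\sqrt\ell$. Put $z=(\tau-\mu)_+$ and $u=z+\mu=\max(\tau,\mu)$. On $\mathcal E\cap\{Z_j\ge z\}$, an ordinary $j'$ with $Q_{j'}\ge Q_j$ must have $|Z_{j'}|\ge u-C/\sqrt\ell$. By Chernoff's inequality and \eqref{cgf}, an ordinary $j'$ satisfies
\[
P(Z_j\ge z,\ \pm Z_{j'}\ge u-C/\sqrt\ell)\le Ce^{-(z^2+u^2)/2}\le C\frac mp e^{-z^2/2}.
\]
Consider the event that $Z_j\ge z$ and at least $m\ell^3/2$ ordinary indices have $|Z_{j'}|\ge u-C/\sqrt\ell$. By Markov's inequality, its probability is at most $C\ell^{-3}e^{-z^2/2}$.

It remains to bound $P(Z_j\ge z)$ from below. Tilt the distribution by $e^{zZ_j}$. The summands remain i.i.d.\ with bounded third moments, and $Z_j$ has mean $z+O(\ell^{-3/2})$ and variance $1+O(\ell^{-2})$. By the Berry--Esseen theorem, the event $\{z\le Z_j\le z+\ell^{-1/2}\}$ has tilted probability at least $c\ell^{-1/2}$. On this event, the density of the original law relative to the tilted one is $e^{-zZ_j}Ee^{zZ_j}\ge ce^{-z^2/2}$.

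The probability in the lemma is therefore at least $(c\ell^{-1/2}-C\ell^{-3})e^{-z^2/2}-e^{-3\ell}$. This suffices, because $e^{-z^2/2}\ge1/p\ge e^{-\ell}$.
\end{proof}

The tuning sequence satisfies $(k-1)\ell_k^{-4}\le\log(1/\gamma_k)\le\ell_k-1$. Therefore
\begin{equation}\label{size}
k\le\ell_k^5,\qquad|A_k|\le\ell_k^5\min(m,2/\gamma_k).
\end{equation}

\begin{lemma}\label{lstage}
Assume Conditions \ref{c1}--\ref{c3}, $\Lambda\ge C_0$ and $\gamma_k\le\gamma$. Given the earlier stages, the following hold with probability at least $1-3e^{-2\ell_k}$.

(a) If $S\subset A_k$, then stage $k$ sets $\hat S=S$.

(b) If $S\not\subset A_k$, then $R(\beta^{A_{k+1}})\le(1-c/\ell_k)R(\beta^{A_k})$.
\end{lemma}

\begin{proof}
Write $A,B,\ell,w$ for $A_k,B_k,\ell_k,w_k$, and put $g^*=g(\beta^A)$. The function $u\log^3(3p/u)$ increases on $(0,\gamma]$, so $\gamma_k\ell^3\le8$. Also $s\le d_k$ and $s\le1/\gamma_k$.

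\emph{Step 1: the fit.} By \eqref{size}, $|A|\ell/w\le2\gamma_k/\ell^2$. Apply Lemma \ref{lfit}, with $\mathcal V$ consisting of the coordinate vectors and the $p$ vectors $K^{-3}H_{Aj}(\beta^A)$. A Taylor expansion of $g$ at $\beta^A$ then shows that, with probability at least $1-e^{-2\ell}$,
\begin{equation}\label{fiterr}
\|\tilde\beta-\beta^A\|^2+\|\tilde\beta-\beta^A\|_\infty+\|g(\tilde\beta)-g^*\|_\infty\le C\gamma_k/\ell^2.
\end{equation}
If $S\subset A$, then $\beta^A=\beta_0$. Since $\min_{j\in S}|\beta_{0j}|\ge c\gamma_0\ge c\gamma_k$, part (a) follows. For (b), condition on a value of $\tilde\beta$ satisfying \eqref{fiterr}.

\emph{Step 2: the large gradients.} Put $S'=S\setminus A$ and $\Delta=\beta_0-\beta^A$. Let $\bar H$ be the average of $H$ along the segment from $\beta^A$ to $\beta_0$. Then $g^*=\bar H\Delta$ and $\Delta^Tg^*=\Delta_{S'}^Tg^*_{S'}$. Hence $\|g^*_{S'}\|\ge\lambda_{\min}(\bar H)\|\Delta\|$. Define
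\[
G=\big\{j\in S':|g_j^*|\ge(1-1/\ell)\|g^*_{S'}\|/\sqrt{|S'|}\big\}.
\]
The indices in $S'\setminus G$ carry at most a fraction $(1-1/\ell)^2$ of $\|g^*_{S'}\|^2$. By \eqref{proj},
\begin{equation}\label{mass}
\|g_G^*\|^2\ge\|g^*_{S'}\|^2/\ell\ge cR(\beta^A)/\ell.
\end{equation}
For $j\in G$,
\[
|g_j^*|\ge(1-1/\ell)\lambda_{\min}(\bar H)\frac{\|\Delta\|}{\sqrt{|S'|}}
\ge(1-1/\ell)\lambda_{\min}(\bar H)\min_{j'\in S}|\beta_{0j'}|.
\]
In particular, $|g^*_j|\ge c\max(\gamma_k,\|\Delta\|/\sqrt s)$. We claim that
\begin{equation}\label{snr}
|g_j(\tilde\beta)|/\sigma_j(\tilde\beta)\ge(1-C/\ell)\gamma_k,\qquad j\in G.
\end{equation}
If $\|\Delta\|\le1/\ell$, then \eqref{basic} and \eqref{fiterr} give
\[
\lambda_{\min}(\bar H)\ge(1-C/\ell)\phi_0\lambda_{\min}(\cI),\qquad
\sigma_j^2(\tilde\beta)\le(1+C/\ell)\phi_0^2\cI_{jj}.
\]
The claim then follows from \eqref{fiterr} and the definition of $\gamma_0$. If $\|\Delta\|>1/\ell$, the left side of \eqref{snr} is at least $c/(\ell\sqrt s)\ge c\sqrt{\gamma_k}/\ell\ge c\gamma_k\sqrt{\ell/8}\ge\gamma_k$.

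\emph{Step 3: every $j\in G$ is shortlisted.} By \eqref{fiterr}, $|g_{j'}(\tilde\beta)|>|g_j(\tilde\beta)|/\ell$ implies $|g^*_{j'}|>|g_j^*|/(2\ell)$. Since $\|g^*\|\le C\|\Delta\|\le C\sqrt s|g_j^*|$, there are at most $Cs\ell^2\le m\ell^3/4$ such indices.

Consider a window whose longest piece has size $n$, so that $n\le2w\le e^{3\ell}$. If $n\ge\ell^5$, then Lemma \ref{llist}, \eqref{snr} and \eqref{stable} show that $j$ is shortlisted with probability at least $c\ell^{-1/2}\omega_{m,\gamma_k}(n)$. If $n<\ell^5$, then
\[
\omega_{m,\gamma_k}(n)\le(m/p)e^{\tau\gamma_k\sqrt n}\le Cm/p,
\]
and the random part of the shortlist gives the same bound.

The windows are independent, and their unrounded weights add up to at least $\ell^2/2$. So some $j\in G$ is missed with probability at most $p\exp(-c\ell^{3/2})\le e^{-2\ell}$.

\emph{Step 4: the decrease.} There are at most $p\ell^2+1$ windows. Apply Bernstein's inequality to every window and every coordinate, and treat rounding as in Lemma \ref{lfit}. With probability at least $1-e^{-2\ell}$, each record of each index $j'$ is within $C\gamma_k/\ell^2$ of $|g^*_{j'}|$.

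If $G\not\subset B$, then $|B|=d_k\ge|G|$. We can therefore pair each $j\in G\setminus B$ with a distinct $j'\in B\setminus G$. The record of $j'$ is at least that of $j$, so $|g^*_{j'}|\ge|g_j^*|/2$. In every case, $\|g_B^*\|^2\ge\|g^*_G\|^2/4$. Extending $g_B^*$ by zeros and using $H\le K^3\Id$,
\[
R(\beta^{A\cup B})\le R(\beta^A+K^{-3}g_B^*)\le R(\beta^A)-\|g_B^*\|^2/(2K^3).
\]
Together with \eqref{mass}, this proves (b).
\end{proof}

\section{Proofs of Theorems \ref{t1} and \ref{t2}}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Storage.} If stage $k\ge2$ has begun by time $N_b$, then $N_b\ge w_{k-1}\ge\gamma_{k-1}^{-2}$. So the current stage has $\ell_k\le C\log(3pN_b)$. By \eqref{size}, each stored list or sparse vector has at most $Cm\ell_k^5$ entries. Each entry is described by integers of $O(\log(3pN_b))$ bits, since the iterates of $\Fit$ are integer multiples of $\eta/a^2$. Selection keeps a bounded number of such objects, and estimation keeps $O(1+\log^2N_b)$ of them. This gives the storage bound.

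\emph{Correctness.} We may assume $\Lambda\ge C_0$, since otherwise the probability bound is trivial for large $C$. Let $k_0$ be the first $k$ with $\gamma_k\le\gamma$, and put $k_1=k_0+\lceil\Lambda^3\rceil$. Since $\ell_k\ge\Lambda-1$ for $k\ge k_0-1$,
\begin{equation}\label{range}
\gamma_k\ge\gamma e^{-2/\Lambda},\qquad\ell_k\le\Lambda+2\qquad(k\le k_1).
\end{equation}
By \eqref{size}, the conclusions of Lemma \ref{lstage} hold for all $k\ge k_0$, except with probability
\[
3\sum_{\ell\ge\Lambda}\ell^5e^{-2\ell}\le Ce^{-\Lambda}\le C\gamma/p.
\]
Suppose that they hold and that $S\not\subset A_{k_1}$. Part (b) of the lemma gives $R(\beta^{A_{k_1}})\le Ce^{-c\Lambda^2}$. But \eqref{proj} gives $R(\beta^{A_{k_1}})\ge c\gamma^2\ge ce^{-2\Lambda}$, a contradiction. So $S\subset A_{k_1}$, and by part (a) every stage from $k_1$ on sets $\hat S=S$.

\emph{Timing.} Fix $k\le k_1$. Let $\omega_1,\omega_2,\ldots$ be the unrounded weights of the windows of stage $k$, and put $\omega_0=1$. Their sum, including $\omega_0$, is at most $\ell_k^2+3$.

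A window that ends inside a batch contains a piece of size at least $w_k$, so its weight is $1$. A batch that meets window $u$ either lies inside it or crosses one of its ends. In both cases, the size $n$ of the batch satisfies $\omega_{m,\gamma_k}(n)\le\omega_{u-1}+\omega_u$. Hence stage $k$ adds at most $2\ell_k^3w_k+4w_k(\ell_k^2+3)$ to $\cN_{m,\gamma_k}$.

By \eqref{range} and \eqref{stable}, $\omega_{m,\gamma}\le C\omega_{m,\gamma_k}$. So the stage adds at most $C\Lambda^{11}/\gamma^2$ to $\cN_{m,\gamma}$. Since $k_1\le C\Lambda^5$, stage $k_1$ is complete once $\cN_{m,\gamma}$ reaches $C\Lambda^{16}/\gamma^2$, for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Write $N=N_b$. For large $N$, \eqref{suff} gives $s^2\le\gamma^{-2}\le N/\log^{21}N$, and hence $\Lambda\le\log(pN)$. By Theorem \ref{t1}, with probability tending to one, $\hat S=S$ from time $T$ on. This proves (a). It also lets us replace the calls that enter $\hat\beta_b$ by calls on the nonrandom set $S$.

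Let $t_\ell$ be the time at which call $\ell$ ends. Consider any call that meets $[T,N]$. It has $\ell\le1+\log^2N$ and $N/\log N\le t_\ell\le2\ell^4a_\ell$. Hence $a_\ell\ge cN/\log^9N$ and $\ell\ge c\log^2N$.

Each of the $\lfloor\sqrt\ell\rfloor$ preceding calls has length at least a constant multiple of that of call $\ell$. So call $\ell$ has length $O(N/\log N)$. Moreover, only a fraction $1/(\ell+1)$ of a call precedes its averaging part. Therefore
\[
N^*:=\sum a_\ell\ell^3=(1-\delta+o(1))N,
\]
where sums over $\ell$ run over the calls that enter $\hat\beta_b$.

For large $N$, these calls satisfy the assumptions of Lemma \ref{lfit} with $A=S$ and $\beta^A=\beta_0$. Take $\mathcal V$ to consist of $v$ and the $s$ coordinate vectors. The total failure probability $\sum e^{-2\ell}$ tends to zero. Outside this event, uniformly over $v'\in\mathcal V$,
\[
N^*v'^T(\hat\beta_{b,S}-\beta_{0,S})=\sum_iv'^T(\phi_0\cI_1)^{-1}\xi_{i,S}(\beta_0)+\mathrm{rem},
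\]
where $i$ runs over a nonrandom set of $N^*$ observations. By Cauchy--Schwarz,
\[
|\mathrm{rem}|\le C\sum\Big(\frac{\sqrt{a_\ell\ell^3}}{\ell}+s\ell^4\Big)
\le C\sqrt N\Big(\sum\ell^{-2}\Big)^{1/2}+Cs\log^{10}N=o(\sqrt N).
\]
The summands over $i$ are i.i.d.\ and centered, with variance $v'^T\cI_1^{-1}v'\in[c,C]$ and bounded third moments. Summing second moments over the coordinates gives (b). Lyapunov's central limit theorem gives (c).
\end{proof}

\section{Proofs of Theorems \ref{t3} and \ref{t4}}

We hide one coordinate among $p$ independent ones, as in Shamir (2014). We then add Hellinger distances over the batches, in the spirit of Jayram (2009) and Braverman et al.\ (2016). A truncation of the likelihood ratio produces the weight in \eqref{eff}.

Dividing $y$ and $\psi$ by $\phi_0$, we may assume $\phi_0=1$. In this section $\tau=\sqrt{2\log(p/M)}$. Let $x$ be uniform on $\{-1,1\}^p$. Under $P_j^\theta$, the response has conditional density $f(y;\theta x_j)$. Under $P_0^\theta$, it is independent of $x$, with density
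\[
\bar f_\theta(y)=\{f(y;\theta)+f(y;-\theta)\}/2.
\]
For one batch, the likelihood ratio of $P_j^\theta$ to $P_0^\theta$ is
\[
L_j=\prod_i\frac{e^{h_ix_{ij}}}{\cosh h_i},\qquad h_i=\theta y_i-\frac{\psi(\theta)-\psi(-\theta)}2.
\]

\begin{lemma}\label{ltv}
Under the standing assumptions of Theorem \ref{t3}, let $\theta>0$ satisfy $\theta^2\psi''(0)\le(1+4/\Lambda)\gamma^2$. Let $\mathrm{TV}_j$ be the total variation distance between the laws of $(U,W_t)$ under $P_j^\theta$ and $P_0^\theta$. Then
\[
\frac1p\sum_j\mathrm{TV}_j\le C\Lambda\gamma\sqrt{\cN_{M,\gamma}(N_t)}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound for each fixed $U$. All expectations are under $P_0^\theta$. In Steps 1 and 2 we consider one batch of size $n$, and write $\mu=\gamma\sqrt n$ and $\omega=\omega_{M,\gamma}(n)$.

\emph{Step 1: moments of $L_j$.} Under each component of $\bar f_\theta$, the variable $h_i/\theta$ is sub-Gaussian, with mean $O(\theta)$ and variance $\psi''(0)+O(\theta)$. Thus $Eh_i^2\le(1+C/\Lambda)\gamma^2$.

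Let $1\le q\le3\Lambda^{3/2}$, so that $q^2\gamma^2\le9\Lambda^{-3}$. Averaging the $q$th power of one factor of $L_j$ over $x_{ij}$ gives
\[
\frac{\cosh(qh_i)}{\cosh^qh_i}\le e^Y,\qquad Y=\frac{q^2h_i^2}2-q\log\cosh h_i.
\]
From $u^2/2-u^4/12\le\log\cosh u\le u^2/2$ and $\log\cosh u\ge0$, we get
\[
0\le Y\le q^2h_i^2/2,\qquad Y\le q(q-1)h_i^2/2+qh_i^4/12.
\]
Since $e^Y\le1+Y+Y^2e^Y$, it follows that $Ee^Y\le1+q(q-1)Eh_i^2/2+Cq^4\gamma^4$. Hence
\begin{equation}\label{mom}
\log EL_j^q\le q(q-1)\mu^2/2+Cq^2\mu^2/\Lambda.
\end{equation}

\emph{Step 2: one batch.} We show that every $M$-bit function $W$ of the batch satisfies
\begin{equation}\label{onebatch}
\frac1p\sum_jE\big(\sqrt{E(L_j\mid W)}-1\big)^2\le C\Lambda^2\mu^2\omega.
\end{equation}
Let $\mathbf y$ be the responses of the batch. Let $\pi$ be the uniform law on $\{-1,1\}^n$, and let $\nu_j$ be the law of the $j$th column of the design given $(W,\mathbf y)$. Write $\nu_j(\cdot)$ and $\pi(\cdot)$ for integrals over this column with $\mathbf y$ fixed. Then $\pi(L_j)=1$. By convexity of $u\mapsto(\sqrt u-1)^2$, it suffices to bound the average over $j$ of $E\Psi_j$, where
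\[
\Psi_j=\big(\sqrt{\nu_j(L_j)}-1\big)^2.
\]
Given $\mathbf y$, the columns are independent. The sum of their mutual informations with $W$ is therefore at most the entropy of $W$. That is,
\begin{equation}\label{info}
\sum_jE\{\KL(\nu_j\|\pi)\mid\mathbf y\}\le M\log2.
\end{equation}
For a level $z>0$, write $L_j=L_j'+L_j''$ with $L_j'=\min(L_j,z)$. Then
\[
E\nu_j(L_j'')=E\pi(L_j'')=EL_j''\le z^{1-q}EL_j^q.
\]

\emph{Case 1: $\mu>1/\Lambda$.} It is enough to obtain the bound $C\omega$. If $\mu\ge\tau$, then $\omega=1$ and $E\Psi_j\le2$. Otherwise take $z=e^{\mu\tau-\mu^2/2}$ and $q=\tau/\mu\le\sqrt2\Lambda^{3/2}$. Then $zM/p=\omega$. Also, \eqref{mom} and $\tau^2\le2\Lambda$ give $EL_j''\le Ce^{-(\tau-\mu)^2/2}=C\omega$. By the triangle inequality, first in $\mathbb R^2$ and then in $L^2$,
\begin{align*}
\Psi_j&\le\Big(\sqrt{\nu_j(L_j')}-\sqrt{\pi(L_j')}\Big)^2+\nu_j(L_j'')+\pi(L_j'')\\
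&\le z\int(\sqrt{d\nu_j}-\sqrt{d\pi})^2+\nu_j(L_j'')+\pi(L_j'').
\end{align*}
The integral is at most $\KL(\nu_j\|\pi)$, so \eqref{info} gives the bound $C\omega$.

\emph{Case 2: $\mu\le1/\Lambda$.} Take $z=e$ and $q=2\Lambda+1$. By \eqref{mom},
\[
EL_j''\le Ce^{-2\Lambda}\le C\mu^2M/p.
\]
Given $\mathbf y$, the variable $L_j'$ is an $e$-Lipschitz function of $\sum_ih_ix_{ij}$. Put $V=\sum_ih_i^2$. Symmetrizing with an independent column $(x_i')$, we get for every real $\lambda$
\[
\pi\big(e^{\lambda\{L_j'-\pi(L_j')\}}\big)\le(\pi\otimes\pi)\Big(\cosh\Big\{e\lambda\sum_ih_i(x_{ij}-x_i')\Big\}\Big)\le\exp(e^2\lambda^2V).
\]
The variational inequality $\nu(u)\le\KL(\nu\|\pi)+\log\pi(e^u)$, optimized over $\lambda$, yields
\[
\{\nu_j(L_j')-\pi(L_j')\}^2\le4e^2V\,\KL(\nu_j\|\pi).
\]
Now $(\sqrt{1+u}-1)^2\le\min(|u|,u^2)$, and $\min(|u|,u^2)\le4u_1^2+2|u_2|$ whenever $u=u_1+u_2$. Hence
\[
\Psi_j\le16e^2V\,\KL(\nu_j\|\pi)+2\nu_j(L_j'')+2\pi(L_j'').
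\]
By \eqref{info} and $EV\le C\mu^2$, the average of $E\Psi_j$ is at most $C\mu^2M/p\le C\mu^2\omega$. This completes the proof of \eqref{onebatch}.

\emph{Step 3: all batches.} Fix $j$, and for $k\le t$ put
\[
u_k=\sqrt{E\{L_j(D_k)\mid W_{k-1},W_k\}}-1.
\]
The summaries form a Markov chain, so $(W_1,\ldots,W_t)$ has likelihood ratio $\Pi=\prod_k(1+u_k)^2$. Given the earlier summaries, $(1+u_k)^2$ has mean $1$. So the conditional mean of $u_k$ is $-1/2$ times that of $u_k^2$. With $\epsilon_j=\sum_kEu_k^2$, the martingale decomposition gives
\[
E\Big|\sum_ku_k\Big|\le\sqrt{\epsilon_j}+\epsilon_j/2.
\]
If $\sum u_k^2\le1/4$, then $1-\Pi\le-\log\Pi\le2|\sum u_k|+2\sum u_k^2$. Otherwise $1-\Pi\le4\sum u_k^2$. Thus
\[
\mathrm{TV}_j\le E(1-\Pi)_+\le\min(1,\,2\sqrt{\epsilon_j}+5\epsilon_j)\le7\sqrt{\epsilon_j}.
\]
Applying \eqref{onebatch} conditionally on each $W_{k-1}$ gives $p^{-1}\sum_j\epsilon_j\le C\Lambda^2\gamma^2\cN_{M,\gamma}(N_t)$. Jensen's inequality finishes the proof.
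\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For small $\theta>0$, the distribution $P_j^\theta$ satisfies Condition \ref{c2}. Its information matrix is $\iota(\theta)\Id$, where $\iota(\theta)=\{\psi''(\theta)+\psi''(-\theta)\}/2$. So its signal strength is $\theta\sqrt{\iota(\theta)}$, which is continuous and increasing near zero. Choose $\theta$ so that it equals $\gamma$. Then $P_j^\theta\in\mathcal P(\gamma)$ and $\theta^2\psi''(0)=\gamma^2\{1+O(\gamma)\}$.

(a) Redefine $W_b$ to be $j$ if $\hat S_b=\{j\}$, and $0$ if $\hat S_b$ is not a singleton. This takes at most $M$ bits. We have $P_j^\theta(W_b=j)\le P_0^\theta(W_b=j)+\mathrm{TV}_j$. Average over $j$ and apply Lemma \ref{ltv}.

(b) Write $N=N_b$ and $\theta'=\theta+\{N\psi''(0)\}^{-1/2}$. Since $N^{-1/2}\le\gamma/\Lambda$, Lemma \ref{ltv} applies to both $\theta$ and $\theta'$, and $P_j^{\theta'}\in\mathcal P(\gamma)$. Choose $j$ so that both distances in the lemma, at $t=b'$, tend to zero.

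The score of $\bar f_\theta$ at $y_i$ is $\{y_i-\psi'(0)\}\tanh h_i+O(\theta)$, so its Fisher information is $O(\theta^2)$. Therefore
\[
\int\Big(\sqrt{\bar f_\theta}-\sqrt{\bar f_{\theta'}}\Big)^2\le C\gamma^2(\theta'-\theta)^2=o(1/N).
\]
It follows that the laws of $N$ observations under $P_0^\theta$ and $P_0^{\theta'}$ are at total variation distance $o(1)$. By the triangle inequality, so are the laws of $(U,W_{b'})$ under $P_j^\theta$ and $P_j^{\theta'}$.

The last $N-N_{b'}$ observations are independent of $(U,W_{b'})$. For each of them, the Hellinger affinity $\int(dP_j^\theta\,dP_j^{\theta'})^{1/2}$ equals
\[
E\exp\left\{\psi\Big(\frac{\theta+\theta'}2x_j\Big)-\frac{\psi(\theta x_j)+\psi(\theta'x_j)}2\right\}
=\exp\left\{-\frac{1+o(1)}{8N}\right\}.
\]
Affinities multiply over independent components, and they cannot decrease when a statistic is taken. So the two laws of $Z=\sqrt{N\psi''(0)}\,(\hat\beta_{bj}-\theta)$ have affinity at least $e^{-(1-\delta)/8}-o(1)$.

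By assumption, these laws converge to $N(0,\sigma^2)$ and $N(1,\sigma^2)$. The lower bound on the affinity persists after grouping $Z$ into finitely many intervals, and hence passes to the grouped limits. This excludes $\sigma=0$. Refining the intervals gives $e^{-1/(8\sigma^2)}\ge e^{-(1-\delta)/8}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
In this regime $\Lambda$ and $\log(pN_b)$ are of order $\log p$, and $m=p^{\alpha+o(1)}$. Uniformly in $i\le N_b$, both $\omega_{m,\gamma}(n_{t(i)})$ and $\omega_{M,\gamma}(n_{t(i)})$ equal
\[
p^{-\left(\sqrt{1-\alpha}-\sqrt{r(i/N_b)}\right)_+^2+o(1)}.
\]
The number $\kappa-(\sqrt{1-\alpha}-\sqrt{r(u)})_+^2$ has the same sign as $F(u)$. By continuity, we obtain two facts for each fixed $u\in(0,1]$.
\begin{enumerate}
\item[(i)] If $F<0$ on $[0,u]$, then $\gamma^2\cN_{M,\gamma}(uN_b)\le p^{-\epsilon}$ eventually, for some $\epsilon>0$.
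\item[(ii)] If $F>0$ somewhere in $[0,u]$, then $\gamma^2\cN_{m,\gamma}(uN_b)\ge p^{\epsilon}$ eventually, for some $\epsilon>0$.
\end{enumerate}
Part (a) follows from (i) with $u=1$ and Theorem \ref{t3}(a).

In part (b), continuity gives $\delta<1$. Facts (i) and (ii), with \eqref{mM}, show that $T/N_b\to\delta$. So Theorems \ref{t1} and \ref{t2} apply.

For optimality, fix $u\in(0,\delta)$. Every batch has size $O(\gamma^{-2}\log p)=o(N_b)$. Hence the last batch end $N_{b'}\le uN_b$ satisfies $N_{b'}/N_b\to u$. By (i) and Theorem \ref{t3}(b), the variance is at least $1/(1-u)$. Now let $u\uparrow\delta$. If $\delta=0$, apply Theorem \ref{t3}(b) with $b'=0$ and $N_0=0$.
\end{proof}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Amiraz, C., Krauthgamer, R. and Nadler, B. (2022). Distributed sparse normal means estimation with sublinear communication. \emph{Information and Inference}; arXiv:2102.03060.

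Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}; arXiv:1506.07216.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.

Fonseca, R. and Nadler, B. (2023). Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024). Adaptive debiased SGD in high-dimensional GLMs with streaming data. arXiv:2405.18284.

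Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{APPROX--RANDOM}.

Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. \emph{Electron. J. Stat.} 17.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B} 82, 69--97.

Ma, X., Lin, L. and Gai, Y. (2021). A general framework of online updating variable selection for generalized linear models with streaming datasets. arXiv:2101.08639.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.

Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics} 58, 393--403.

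Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20, 2807--2832.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}.

Shen, Y., Zhang, Y. and Zhou, W.-X. (2026). SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.

Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, PMLR 40, 1564--1587.

Steinhardt, J., Wager, S. and Liang, P. (2014). The statistics of streaming sparse regression. arXiv:1412.4182.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{document}
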